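# Optimal Multi-Lag Methods for Decentralized Saddle Point Problems under Multiscale Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

The known optimal communication bounds for decentralized saddle point problems multiply a network factor by a condition number. We replace this product by a sum over distances. Let $e(r)$ bound the Lipschitz constant of the error made in approximating the global gradient field by a combination of the local fields within $r$ hops of a chosen node. On any connected graph of diameter $D$, we solve non-smooth composite, $\mu$-strongly convex-strongly concave problems in

$$\mathcal O\Big(\big(D+\tfrac1\mu\textstyle\sum_r e(r)\big)\log\tfrac1\epsilon\Big)$$

rounds. For minimization, an accelerated method replaces $\mu^{-1}\sum_r e(r)$ by $(\mu^{-1}\sum_r(2r+1)e(r))^{1/2}$. Both rates are optimal up to absolute constants among span algorithms, on every graph. Unbiased compression with factor $\delta$ costs $1+\delta$ times a logarithm. Finally, when heterogeneity is described by an arbitrary covariance kernel on the nodes, we determine the saddle point complexity up to logarithmic factors over all randomized algorithms. It is governed by the error of predicting a network average from a ball, summed over radii.

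## 1 Introduction

We study the problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \frac1m\sum_{i=1}^m f_i(x,y)+g_1(x)-g_2(y),\tag{SPP}$$

where $\mathcal X,\mathcal Y$ are closed convex sets and $g_1,g_2$ are convex, possibly non-smooth, and known to everyone. Only node $i$ of a connected undirected graph $\mathcal G$ on $m\ge2$ nodes can evaluate the smooth function $f_i$. In one round, each node sends a possibly compressed vector to its neighbors.

Sharma, Narayanan and Balamurugan [18] gave compressed algorithms for (SPP) and left open the optimal dependence on the objective and on the graph. Without compression, the optimal factor in front of $\log(1/\epsilon)$ is $\kappa_f\sqrt{\kappa_g}$ [12], where $\kappa_f$ and $\kappa_g$ are the condition numbers of the objective and the graph. If all local Hessians are within $\Delta$ of their average, $\kappa_f$ can be replaced by $1+\Delta/\mu$, up to logarithms [3].

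These bounds charge every difference between local functions for a trip across the whole network. Yet many differences cancel within a few hops, and network designs exploit this [2, 13]. We ask what heterogeneity costs when its position in the network is taken into account.

**Our Contributions:**

1. We give a method whose round complexity is governed by $\Lambda_1=\sum_r e(r)$, and a matching lower bound on every graph (Theorems 4.1 and 4.2). The method extrapolates the data at each distance with its own lag, and applies a momentum term with the same lag.
2. For minimization, we give an accelerated method governed by $\Lambda_2=\sum_r(2r+1)e(r)$, again with a matching lower bound (Theorems 5.1 and 5.2).
3. For every graph and every covariance kernel, we prove that the first method is optimal up to logarithms, even against algorithms with arbitrary messages (Theorem 6.1).

The gain can be as large as the network. Section 8 exhibits strongly heterogeneous problems on a ring for which the bounds of [3, 12] are of order $m\kappa_f$, while ours is $m+\kappa_f\log m$.

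**Notations:** Write $z=(x,y)$, $\mathcal Z=\mathcal X\times\mathcal Y$ and $F_i=(\nabla_xf_i,-\nabla_yf_i)$. For $w\in\mathbb R^m$ put $F_w=\sum_iw_iF_i$, and let $F=F_{\mathbf 1/m}$. Let $h$ equal $g_1(x)+g_2(y)$ on $\mathcal Z$ and $+\infty$ elsewhere. The solution $z^\star$ satisfies $0\in F(z^\star)+\partial h(z^\star)$. The Lipschitz constant on $\mathcal Z$ is denoted by $\operatorname{Lip}$. Graph distance is $d(\cdot,\cdot)$, balls are $B(o,r)$, and the diameter is $D$. For a symmetric stochastic mixing matrix $W$ of $\mathcal G$, $\kappa_g$ is the ratio of the extreme nonzero eigenvalues of $I-W$. We write $\|c\|_\Sigma^2=c^\top\Sigma c$, and $C$ denotes an absolute constant that may change between occurrences.

**Paper Organization:** Section 2 develops the communication scheme, and Section 3 collects the assumptions. Sections 4–6 treat the saddle point, minimization and kernel settings. Related work and examples follow in Sections 7 and 8. All proofs are in the appendices.

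## 2 A Multi-Lag Relay Scheme to Solve Problem (SPP)

Fix a node $o$, called the *anchor*, and let $R=\max_id(o,i)$, so that $D/2\le R\le D$. The anchor has no additional links or bandwidth. A *similarity profile* consists of vectors $w^0,\dots,w^R\in\mathbb R^m$ and numbers $e(0)\ge\dots\ge e(R)=0$ such that

$$\operatorname{supp}w^r\subseteq B(o,r),\qquad w^R=\mathbf 1/m,\qquad \operatorname{Lip}(F-F_{w^r})\le e(r).\tag{1}$$

Averaging over $B(o,r)$ is one choice of $w^r$, but any real weights are allowed. Define

$$\Lambda_1=\sum_{r<R}e(r),\qquad \Lambda_2=\sum_{r<R}(2r+1)e(r).$$

We split $F$ according to distance. Let $J=1+\lceil\log_2R\rceil$, $r_0=0$, and $r_j=\min\{2^{j-1},R\}$ for $1\le j\le J$. Set

$$G_0=F_{w^0},\qquad G_j=F_{w^{r_j}}-F_{w^{r_{j-1}}},\qquad L_j=2e(r_{j-1}),\qquad\tau_j=2r_j.$$

Then $F=G_0+\sum_jG_j$, where sums over $j$ run from $1$ to $J$. The anchor holds $G_0$. The term $G_j$ is $L_j$-Lipschitz, need not be monotone, and takes $\tau_j$ time steps to evaluate. Lemma B.1 shows that

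$$M_1:=\sum_jL_j\tau_j\le16\Lambda_1,\qquad M_2:=\sum_jL_j\tau_j^2\le64\Lambda_2.\tag{2}$$

The anchor produces one iterate per time step. In place of $G_j(z_t)$ it uses a prediction $\mathsf P_{j,t}[G_j]$, which is linear in the operator and depends only on the iterates $z_s$ with $s\le t-\tau_j$. We set $z_s=z_0$ for $s\le0$. By linearity,

$$\sum_j\mathsf P_{j,t}[G_j]=\sum_ic_{i,t},\qquad c_{i,t}=\sum_j\big(w_i^{r_j}-w_i^{r_{j-1}}\big)\mathsf P_{j,t}[F_i].$$

> **Algorithm 1 (RELAY).** Use a breadth-first tree rooted at $o$.
> 1. At time $1-2R$, the anchor sends $z_0$ down the tree.
> 2. Every node forwards each iterate it receives to its children.
> 3. At time $t-d(o,i)$, node $i\ne o$ sends its parent the sum of $c_{i,t}$ and its children's messages for step $t$.
> 4. At time $t=1,\dots,T$, the anchor forms $\sum_ic_{i,t}$, computes $z_t$, and sends it down.

Step 3 is feasible. Node $i$ receives $z_s$ by time $s+d(o,i)$, and $c_{i,t}$ involves only lags $\tau_j\ge2d(o,i)$. Thus $T$ iterations take at most $T+2R$ time steps, with two transmissions per node per step. With compression, each transmission uses $n_c$ rounds of the procedure in Appendix A.

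## 3 Assumptions

**Assumption 3.1.** The function $\frac1m\sum_if_i$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$, so $F$ is $\mu$-strongly monotone. Each $F_i$ is $L$-Lipschitz. We put $\kappa_f=L/\mu$.

**Assumption 3.2.** The functions $g_1,g_2$ are convex and continuous.

**Assumption 3.3.** Conditionally on earlier rounds, the compressor satisfies $EQ(u)=u$ and $E\|Q(u)-u\|^2\le\delta\|u\|^2$.

**Assumption 3.4.** The nodes know $\mathcal G$, $L$, $\mu$, $\delta$ and a profile (1) with $e(0)>0$. We put $\omega=\max_r\|w^r\|_1$.

Individual functions need not be convex-concave, and compressors at different nodes need not be independent. Every instance has a profile (Section 8). The upper bounds hold in any Hilbert space.

## 4 Saddle Point Setting

We use the prediction $\mathsf P_{j,t}[G]=2G(z_{t-\tau_j})-G(z_{t-2\tau_j})$ and the update

$$0\in\partial h(z_t)+G_0(z_t)+\sum_j\Big(\mathsf P_{j,t}[G_j]+2L_j(z_t-z_{t-\tau_j})\Big).\tag{3}$$

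> **Algorithm 2 (Multi-Lag Optimistic Gradient with Compression, C-MLOG).**
> 1. Run RELAY with update (3) and $T=\lceil32M_1/\mu\rceil$.
> 2. Restart from $\frac1T\sum_{t=1}^Tz_t$.
> 3. On termination, each node outputs its copy of the latest starting point.

Since $G_0=F-\sum_jG_j$, inclusion (3) is a strongly monotone problem local to the anchor. The analysis permits inexact solutions. Alternatively, choose $w^0=0$ and replace $e(0)$ by $\max\{e(0),L\}$. This adds at most $\kappa_f$ to $\Lambda_1/\mu$. The update then becomes a proximal step, and each node computes one gradient per time step.

Let $\mathcal V(z)=\|z-z^\star\|^2$ and

$$\Phi_0=\mathcal V(z_0)+\|z^\star\|^2+\max_i\|F_i(z^\star)\|^2/\mu^2.$$

**Theorem 4.1.** *Let Assumptions 3.1–3.4 hold and let $\epsilon\le\Phi_0/2$. Algorithm 2 gives every node $i$ a point $z^i$ with $E\|z^i-z^\star\|^2\le\epsilon$ after*

$$\mathcal O\Big(n_c\Big(D+\frac{\Lambda_1}{\mu}\Big)\log\frac{\Phi_0}{\epsilon}\Big)$$

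*rounds. Here $n_c=1$ if $\delta=0$, and $n_c=\mathcal O((1+\delta)\log(m\omega\kappa_fT))$ otherwise. If $\delta=0$, then $\Phi_0$ may be replaced by $\mathcal V(z_0)$.*

For the converse we consider *span algorithms*, in the manner of [3, 17]. Each node starts with the zero vector. Between rounds it may take linear combinations of stored vectors and their blocks, and apply $F_i$ and its resolvents, any number of times. It may transmit any number of stored vectors per round. No anchor is imposed.

**Theorem 4.2.** *Fix a connected graph, a node $o$, $\mu>0$, $\delta\ge0$, and numbers $e(0)\ge\dots\ge e(R-1)\ge2\mu$. There are a compressor satisfying Assumption 3.3 and a quadratic instance on $\ell^2$ with this profile, in which every $f_i$ is $\mu$-strongly convex-strongly concave, with the following property. After $n$ rounds of any span algorithm, every node satisfies*

$$E\|z^i-z^\star\|^2\ge\frac1C\exp\Big(-\frac{8\mu n}{(1+\delta)\Lambda_1}\Big)\|z^\star\|^2>0.$$

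Raising the values $e(r)$, $r<R$, to at least $2\mu$ changes $D+\Lambda_1/\mu$ by at most a constant factor, and ensures $\Lambda_1/\mu\ge D$. For these profiles, the rate in Theorem 4.1 is therefore optimal up to an absolute constant when $\delta=0$, and up to one logarithm otherwise. The proofs are in Appendices C, E and F.

Since $e(r)\le\Lambda_1/(r+1)$, knowing only the weights and $\Lambda_1$ costs at most a further factor $1+\ln D$.

## 5 Minimization Setting

Suppose there is no variable $y$, and put $\Psi=\frac1m\sum_if_i+h$. Let $v_t=z_t-z_{t-1}$, and let $\tilde z_{j,t}$ be the projection of $2z_{t-\tau_j}-z_{t-2\tau_j}$ onto $\mathcal Z$. We use the prediction

$$\mathsf P_{j,t}[G]=G(\tilde z_{j,t})+G(z_{t-\tau_j})-G(\tilde z_{j,t-\tau_j}).$$

With $\nu=\sqrt{8\mu M_2}$, the update is

$$0\in\partial h(z_t)+G_0(z_t)+\nu v_t+\sum_j\Big(\mathsf P_{j,t}[G_j]+2L_j\tau_j(v_t-v_{t-\tau_j})\Big).\tag{4}$$

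> **Algorithm 3 (Multi-Lag Accelerated Gradient with Compression, C-MLAG).** Run Algorithm 2 with update (4) and $T=\lceil96\sqrt{M_2/\mu}\,\rceil$.

In this setting $\Phi_0$ is defined using $\mathcal V(z)=\frac2\mu(\Psi(z)-\Psi(z^\star))$.

**Theorem 5.1.** *For minimization, Algorithm 3 satisfies Theorem 4.1 with $\sqrt{\Lambda_2/\mu}$ in place of $\Lambda_1/\mu$.*

**Theorem 5.2.** *For minimization, Theorem 4.2 holds with $\mu$-strongly convex local functions and with exponent $-\frac{10n}{1+\delta}\sqrt{\mu/\Lambda_2}$.*

Thus saddle point problems pay for the first moment of distance, and minimization problems for the second. The proofs are in Appendices D–F.

## 6 Kernel Setting

Theorem 4.2 uses the worst instance with a given profile. That instance is built around $o$, and its local smoothness constants are of order $m\,e(0)$. More structured heterogeneity might be easier, for example if it looks the same from every node. We rule this out, up to logarithms, for every covariance structure.

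Let $\Sigma$ be a positive semidefinite $m\times m$ matrix. An instance *has kernel $\Sigma$* if

$$\operatorname{Lip}(F_c)\le\|c\|_\Sigma\quad\text{whenever }\mathbf 1^\top c=0.$$

For a set $\mathcal S$ of nodes, define

$$\operatorname{kr}(\mathcal S)=\min\big\{\|w-\mathbf 1/m\|_\Sigma:\ \operatorname{supp}w\subseteq\mathcal S,\ \mathbf 1^\top w=1\big\},$$

with $\operatorname{kr}(\emptyset)=\infty$. This is the ordinary kriging error [4] for predicting the average of a field with covariance $\Sigma$ from its values on $\mathcal S$. Put

$$\Lambda(\mathcal G,\Sigma)=\min_o\sum_{r\ge0}\operatorname{kr}(B(o,r)),\qquad L_\Sigma=\max_i\operatorname{kr}(\{i\}).$$

The minimizing weights form a profile. Hence Theorem 4.1 applies with $\Lambda_1=\Lambda(\mathcal G,\Sigma)$. If this number is zero, one node can solve the problem after a single aggregation.

**Theorem 6.1.** *Fix a connected graph, a kernel $\Sigma$, $\mu>0$, $\delta\ge0$ and $N\ge1$. Let $\ell=\log(mN(2+L_\Sigma/\mu))$. There are a compressor satisfying Assumption 3.3 and a distribution over finite-dimensional instances with kernel $\Sigma$ such that:*

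1. *The sets $\mathcal X,\mathcal Y$ are unit balls and $g_1=g_2=0$. Every $f_i$ is $\mu$-strongly convex-strongly concave and $C(L_\Sigma+\mu)$-smooth.*
2. *Any randomized algorithm that makes at most $N$ local value and gradient queries in $\mathcal Z$, and achieves $E\|z^i-z^\star\|^2\le10^{-3}$ at every node, needs at least*

$$\frac{1+\delta}{C}\Big(D+\frac{\Lambda(\mathcal G,\Sigma)}{\mu\,\ell^3}\Big)$$

*rounds. The nodes may share randomness and compress messages of arbitrary content and length.*

The proof is in Appendix G. The parameter also has a spectral bound, proved in Appendix B.

**Proposition 6.2.** *For any mixing matrix $W$,*

$$\Lambda(\mathcal G,\Sigma)\le(1+\ln D)\Big(\frac{\lambda_{\max}(I-W)}{m}\operatorname{tr}\big(\Sigma(I-W)^\dagger\big)\Big)^{1/2}.$$

The square root is at most $L_\Sigma\sqrt{\kappa_g}$. It is much smaller when little heterogeneity lies in the slowly mixing modes of $W$.

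## 7 Related Work

| Method | Problem | Compression | Rounds divided by $\log(1/\epsilon)$ |
|---|---|---|---|
| C-DPSVRG [18] | saddle | yes | $(1+\delta)\max\{\kappa_f^2,\sqrt\delta\kappa_f^2\kappa_g,\kappa_g\}$ |
| Kovalev et al. [12] | saddle | no | $\kappa_f\sqrt{\kappa_g}$ |
| Beznosikov et al. [3] | saddle | no | $D(1+\Delta/\mu)$ or $\tilde{\mathcal O}(\sqrt{\kappa_g}(1+\Delta/\mu))$ |
| **C-MLOG** | saddle | yes | $n_c(D+\Lambda_1/\mu)$ |
| Scaman et al. [17] | minimization | no | $D\sqrt{\kappa_f}$ or $\sqrt{\kappa_f\kappa_g}$ |
| Tian et al. [20] | minimization | no | $\tilde{\mathcal O}(\sqrt{\kappa_g(1+\Delta/\mu)})$ |
| **C-MLAG** | minimization | yes | $n_c(D+\sqrt{\Lambda_2/\mu})$ |

**Similarity:** The closest work is [3], which also solves local subproblems at one node. Arjevani and Shamir [1] gave the similarity lower bound for minimization, and [11] attained the optimal rates with a server. These results concern a constant profile. On expanders, $D$ can exceed $\sqrt{\kappa_g}$ by a logarithmic factor, so our bounds do not dominate the spectral bounds in every case.

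**Topology and heterogeneity:** Neighborhood heterogeneity appears in analyses and designs of decentralized SGD [2, 5, 13]. A recent refinement of the topology dependence of SGD is given in [19]. Those works study particular methods. We measure heterogeneity at all radii and determine the optimal rate.

**Delays:** Optimism under delays is studied in [9], and heterogeneous edge delays in gossip are studied in [6]. For one common delay, [25] determines the complexity of monotone variational inequalities, and [7] gives an accelerated momentum method. Lemmas C.1 and D.1 apply to any decomposition with arbitrary positive integer lags. They weight each lag by the Lipschitz constant of its own term.

## 8 Examples

The bounds below are for $\delta=0$ and omit the factor $\log(1/\epsilon)$.

**No similarity:** Take $w^r$ equal to $1/m$ on $B(o,r)$ and zero elsewhere. This gives

$$\Lambda_1=\frac1m\sum_i\operatorname{Lip}(F_i)\,d(o,i),\qquad\Lambda_2=\frac1m\sum_i\operatorname{Lip}(F_i)\,d(o,i)^2.$$

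**Classical similarity:** If $\operatorname{Lip}(F-F_o)\le\Delta$, put all weight on $o$ for $r<R$. Then $\Lambda_1=R\Delta$ and $\Lambda_2=R^2\Delta$.

**Local cancellation:** On a ring, let $F_i=F+A_{i+1}-A_i$, where the $A_i$ are $L$-Lipschitz and possibly nonlinear. A node can differ from the average by order $L$. Averages over arcs telescope, however, so we can take $e(r)=2L/(2r+1)$. Theorem 4.1 gives $\mathcal O(m+\kappa_f\log m)$.

**Power laws:** Let $e(r)=\Delta(r+1)^{-a}$ for $r<R$. The two bounds become

$$D+\frac\Delta\mu D^{(1-a)_+}\qquad\text{and}\qquad D+\sqrt{\frac\Delta\mu}\,D^{(1-a/2)_+},$$

with logarithmic corrections at the thresholds. The diameter enters only additively when $a>1$ for saddle points, and when $a>2$ for minimization.

**Correlated random data:** Consider quadratics in dimension $d$ that satisfy Assumption 3.1 and have Hessians $A+\sum_k(\Sigma^{1/2})_{ik}\varepsilon_kA_k$. Here the $A_k$ are symmetric with norm at most $1$, and the $\varepsilon_k$ are independent signs. For a fixed $c\perp\mathbf 1$, the matrix Rademacher inequality [21] gives

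$$\Pr\big(\operatorname{Lip}(F_c)>s\|c\|_\Sigma\big)\le2d\exp(-s^2/2).$$

With probability at least $1-\beta$, the kriging weights therefore give $\Lambda_1=\sqrt{2\ln(2dD/\beta)}\,\Lambda(\mathcal G,\Sigma)$.

## 9 Conclusion

The communication cost of a decentralized saddle point problem is governed by the heterogeneity that remains at each distance, summed over distances. Our methods use exact local gradients and a known profile. It remains open to learn the weights during the run and to remove the logarithmic gaps under compression and in Theorem 6.1. Our lower bounds correlate the compressors across nodes, so independent compressors may permit further savings.

## Appendix A: Compression Procedure

We use compressed differences [15, 18], repeated as in [10]. Each node sends an upward and a downward stream of messages. For each stream, the sender and its receivers keep a common vector $H$, initially zero.

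To transmit $u$, they repeat $n_c$ times

$$H\leftarrow H+\frac{Q(u-H)}{1+\delta}.$$

The receivers treat the final $H$ as the message. Copies of iterates are projected onto $\mathcal Z$ before gradients are evaluated.

Assumption 3.3 gives $E\|v-Q(v)/(1+\delta)\|^2\le\frac\delta{1+\delta}\|v\|^2$. Hence, conditionally on the past,

$$E\|u-H^{\rm new}\|^2\le\theta^2\|u-H^{\rm old}\|^2,\qquad\theta^2=\Big(\frac\delta{1+\delta}\Big)^{n_c}.\tag{5}$$

All our lower bounds use the *erasure compressor*. In each round a fresh coin, shared by all nodes, succeeds with probability $1/(1+\delta)$. On success $Q(u)=(1+\delta)u$, and otherwise $Q(u)=0$. This satisfies Assumption 3.3. The role of shared compression randomness in lower bounds is discussed in [8].

## Appendix B: Basic Results and Inequalities

**Lemma B.1.** *The inequalities (2) hold.*

*Proof.* Put $r_{-1}=-1$ and $I_j=\{r\in\mathbb Z:r_{j-2}<r\le r_{j-1}\}$. These sets are disjoint subsets of $\{0,\dots,R-1\}$. We have $r_j\le4|I_j|$. For $r\in I_j$ we also have $e(r_{j-1})\le e(r)$ and $r_j\le2(2r+1)$. Therefore

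$$L_j\tau_j=4r_je(r_{j-1})\le16\sum_{r\in I_j}e(r),\qquad L_j\tau_j^2=8r_j^2e(r_{j-1})\le64\sum_{r\in I_j}(2r+1)e(r).$$

Summing over $j$ completes the proof. ∎

The next lemma flattens a bilinear form near the origin while keeping it convex-concave.

**Lemma B.2.** *Let $\eta>0$. There are an absolute constant $C_1\ge1$, a function $\chi(x,y)$, and functions $\psi_A(x,y)$ depending linearly on a matrix $A$, such that:*

1. *$\psi_A$ and $\chi$ vanish when $\|x\|,\|y\|\le\eta$.*
2. *$\nabla\psi_A$ is $C_1\|A\|$-Lipschitz, and $\nabla\chi$ is $C_1$-Lipschitz.*
3. *If $a\ge\|A\|$, then $\psi_A+a\chi$ is convex-concave, and its gradient is everywhere within $C_1a\eta$ of that of $y^\top Ax$.*

*Proof.* Fix a smooth function $\varphi$ with values in $[0,1]$, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Let $\pi(x)=\varphi(\|x\|/\eta)x$. For an absolute constant $C_0$,

$$\|\pi\|\le3\eta,\qquad\|D\pi\|\le C_0,\qquad\|D^2\pi\|\le C_0/\eta.$$

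Moreover, $D^2\pi$ vanishes outside the shell $2\eta\le\|x\|\le3\eta$. Define

$$\psi_A(x,y)=y^\top Ax-\pi(y)^\top A\pi(x),\qquad \vartheta(x)=6C_0\eta^2\int_0^{\|x\|/\eta}\min\{(s-1)_+,3\}\,ds,$$

and $\chi(x,y)=\vartheta(x)-\vartheta(y)$.

The function $\vartheta$ is convex and $6C_0$-smooth, with $\|\nabla\vartheta\|\le18C_0\eta$. On the shell, its radial and tangential Hessian eigenvalues are at least $3C_0$. The $x$-Hessian of $\psi_A$ vanishes off the shell and has norm at most $3C_0\|A\|$ on it. This proves convexity in $x$, and concavity in $y$ is symmetric. The other claims follow from the bounds on $\pi$ and $\vartheta$. ∎

**Proof of Proposition 6.2.** Write $\bar\lambda=\lambda_{\max}(I-W)$. The identity

$$P_r(\bar\lambda\sin^2\phi)=\frac{\sin((2r+1)\phi)}{(2r+1)\sin\phi}$$

defines a polynomial of degree $r$. It satisfies $P_r(0)=1$ and $P_r(\lambda)^2\le\bar\lambda/((2r+1)^2\lambda)$ on $(0,\bar\lambda]$.

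Column $o$ of $P_r(I-W)$ is supported on $B(o,r)$ and sums to $1$. Using these columns as weights gives

$$\frac1m\sum_o\operatorname{kr}(B(o,r))^2\le\frac1m\operatorname{tr}\Big(\Sigma\big(P_r(I-W)^2-\tfrac1m\mathbf 1\mathbf 1^\top\big)\Big)\le\frac{\bar\lambda\operatorname{tr}(\Sigma(I-W)^\dagger)}{m(2r+1)^2}.$$

Bound the minimum over $o$ by the average, apply Jensen's inequality, and sum over $r<D$. ∎

## Appendix C: Recursion for the Saddle Point Setting

**Lemma C.1.** *Suppose (3) holds with arbitrary vectors $\zeta_t$ in place of $0$. Then*

$$\sum_{t=1}^T\mathcal V(z_t)\le\frac{2M_1}\mu\mathcal V(z_0)+\frac1{\mu^2}\sum_{t=1}^T\|\zeta_t\|^2.$$

*Proof.* Put $u_t=z_t-z^\star$, $s_{j,t}=z_t-z_{t-\tau_j}$ and $g_{j,t}=G_j(z_t)-G_j(z_{t-\tau_j})$. The update says

$$\zeta_t+\sum_j\big(g_{j,t}-g_{j,t-\tau_j}-2L_js_{j,t}\big)\in F(z_t)+\partial h(z_t).$$

Strong monotonicity gives

$$\mu\|u_t\|^2\le\langle\zeta_t,u_t\rangle+\sum_j\langle g_{j,t}-g_{j,t-\tau_j}-2L_js_{j,t},u_t\rangle.\tag{6}$$

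Fix $j$, and drop it from $g$, $s$ and $\tau$. Define

$$\Pi_t=L_j\|u_t\|^2-\langle g_t,u_t\rangle+\tfrac{L_j}2\|s_t\|^2.$$

Since $\|g_t\|\le L_j\|s_t\|$, we have $\Pi_t\ge0$. For $t\le0$, $\Pi_t=L_j\|u_0\|^2$. Furthermore,

$$\langle g_t-g_{t-\tau},u_t\rangle\le\langle g_t,u_t\rangle-\langle g_{t-\tau},u_{t-\tau}\rangle+\tfrac{L_j}2\big(\|s_{t-\tau}\|^2+\|s_t\|^2\big),$$

$$2\langle s_t,u_t\rangle=\|u_t\|^2-\|u_{t-\tau}\|^2+\|s_t\|^2.$$

The $j$th summand of (6) is therefore at most $\Pi_{t-\tau}-\Pi_t$. Its sum over $t=1,\dots,T$ is at most $\tau_jL_j\|u_0\|^2$. To finish, use $\langle\zeta_t,u_t\rangle\le\frac\mu2\|u_t\|^2+\frac1{2\mu}\|\zeta_t\|^2$. ∎

## Appendix D: Recursion for the Minimization Setting

**Lemma D.1.** *Suppose (4) holds with arbitrary vectors $\zeta_t$ in place of $0$. Then*

$$\sum_{t=1}^T\mathcal V(z_t)\le6\sqrt{\frac{M_2}\mu}\,\mathcal V(z_0)+\frac2{\mu^2}\sum_{t=1}^T\|\zeta_t\|^2.$$

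*Proof.* For the analysis, continue the iteration with $\zeta_t=0$ for $t>T$. Put $Z=\sum_t\|\zeta_t\|^2$, $u_t=z_t-z^\star$ and $\Psi_t=\Psi(z_t)-\Psi(z^\star)$. Define

$$p_{j,t}=G_j(z_t)-G_j(\tilde z_{j,t}),\qquad q_{j,t}=p_{j,t}-2L_j\tau_jv_t.$$

Both vanish for $t\le0$. The update says

$$a_t:=\zeta_t-\nu v_t+\sum_j(q_{j,t}-q_{j,t-\tau_j})\in\partial\Psi(z_t).$$

Projection is nonexpansive, so

$$\|p_{j,t}\|\le L_j\|z_t-2z_{t-\tau_j}+z_{t-2\tau_j}\|\le L_j\sum_{k=0}^{\tau_j-1}\|v_{t-k}-v_{t-k-\tau_j}\|.\tag{7}$$

**Step 1: Bounding the velocities.** Fix $S\ge1$. Let $\bar v_t=v_t$ for $t\le S$ and $\bar v_t=0$ afterwards. Put $N_j^2=\sum_{t\in\mathbb Z}\|\bar v_t-\bar v_{t+\tau_j}\|^2$.

By (7), $\sum_{t\le S}\|p_{j,t}\|^2\le L_j^2\tau_j^2N_j^2$. Also, $\sum_t\langle\bar v_t,\bar v_t-\bar v_{t+\tau_j}\rangle=N_j^2/2$. Summation by parts now gives

$$\sum_{t\le S}\langle q_{j,t}-q_{j,t-\tau_j},v_t\rangle=\sum_{t\le S}\langle q_{j,t},\bar v_t-\bar v_{t+\tau_j}\rangle\le L_j\tau_jN_j^2-L_j\tau_jN_j^2=0.$$

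Convexity gives $\Psi_t-\Psi_{t-1}\le\langle a_t,v_t\rangle$. Summing and applying Young's inequality, we obtain

$$\Psi_S+\frac\nu2\sum_{t\le S}\|v_t\|^2\le\Psi_0+\frac Z{2\nu}.\tag{8}$$

Hence $(u_t)$ is bounded and $V:=\sum_t\|v_t\|^2\le2\Psi_0/\nu+Z/\nu^2$.

**Step 2: Bounding the gaps.** By (7), $\sum_t\|q_{j,t}\|^2\le16L_j^2\tau_j^2V$. In particular $q_{j,t}\to0$, so the boundary terms vanish when we sum by parts:

$$\sum_{t\ge1}\langle q_{j,t}-q_{j,t-\tau_j},u_t\rangle=\sum_{t\ge1}\langle q_{j,t},u_t-u_{t+\tau_j}\rangle\le4L_j\tau_j^2V.$$

Every partial sum of $-\nu\langle v_t,u_t\rangle$ is at most $\frac\nu2\|u_0\|^2\le\frac\nu\mu\Psi_0$. Strong convexity gives $\Psi_t+\frac\mu2\|u_t\|^2\le\langle a_t,u_t\rangle$. Therefore

$$\sum_{t\ge1}\Psi_t\le\frac\nu\mu\Psi_0+4M_2V+\frac Z{2\mu}\le\Big(\frac\nu\mu+\frac{8M_2}\nu\Big)\Psi_0+\frac Z\mu.$$

The coefficient of $\Psi_0$ equals $2\sqrt{8M_2/\mu}\le6\sqrt{M_2/\mu}$. Multiplying by $2/\mu$ proves the lemma. ∎

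## Appendix E: Proof of Theorems 4.1 and 5.1

Rescale so that $\mu=1$, and call one run of RELAY an epoch. In both settings $\mathcal V$ is convex and $\mathcal V(z)\ge\|z-z^\star\|^2$. Lemmas C.1 and D.1, with our choices of $T$, give

$$\mathcal V\Big(\frac1T\sum_tz_t\Big)\le\frac1T\sum_t\mathcal V(z_t)\le\frac1{16}\mathcal V(z_0)+\frac2T\sum_t\|\zeta_t\|^2.\tag{9}$$

An epoch takes at most $2n_c(T+2R)$ rounds. If $\delta=0$, then $\zeta_t=0$, and the theorems follow from (2).

Now let $\delta>0$. Each stream has a rest value $u^\star$, which it would carry if all iterates were $z^\star$ and all links were exact. For downward streams, $u^\star=z^\star$. For upward streams, $u^\star$ is the sum of $F_i(z^\star)/m$ over a subtree. Thus $\|u^\star\|^2\le\Phi_0$.

In epoch $k$, let $a_k=(E\mathcal V(z_0))^{1/2}$. Measuring random vectors by their root mean square norm, define:

- $X_k$, the largest norm of $z_t-z^\star$ for $0\le t\le T$;
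- $Z_k$, the largest norm of a link error $u-H^{\rm new}$;
- $Y_k$, the largest norm of any $u-u^\star$ or $H^{\rm new}-u^\star$, with $Y_{-1}=\sqrt{\Phi_0}$.

A node's copy of an iterate has error at most $mZ_k$. An upward message accumulates at most $m$ link errors. The contributions $c_{i,t}$ combine gradients with total absolute coefficient at most $6J\omega$, and each evaluation point is $3$-Lipschitz in the copies. Combining these facts with (9), there is $A\ge m$, bounded by a fixed polynomial in $m\omega\kappa_fT$, such that

$$Y_k\le A(X_k+Z_k),\qquad X_k\le A(a_k+Z_k),\qquad a_{k+1}\le\tfrac14a_k+AZ_k.$$

In particular $Y_k\le2A^2(a_k+Z_k)$. Every stream is used in every epoch, so (5) gives $Z_k\le\theta(2Y_k+Y_{k-1})$.

Choose $n_c=\lceil2(1+\delta)\ln(100A^3)\rceil$, so that $\theta\le1/(100A^3)$. Put $b_k=2^{-k}\sqrt{\Phi_0}$. We claim that $a_k\le b_k$ and $Y_{k-1}\le8A^2b_k$.

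The claim holds for $k=0$. If it holds for $k$, then $Z_k\le\theta(12A^2b_k+4A^2Z_k)$, and so $Z_k\le b_k/(8A)$. It follows that $a_{k+1}\le\frac38b_k\le b_{k+1}$ and $Y_k\le4A^2b_k=8A^2b_{k+1}$. This proves the claim.

Every node's copy of the starting point of epoch $k$ thus has error at most $a_k+mZ_k\le2b_k$. Hence $\mathcal O(\log(\Phi_0/\epsilon))$ epochs suffice. ∎

## Appendix F: Proof of Theorems 4.2 and 5.2

**The instance.** Choose a shortest path $o=i_0,i_1,\dots,i_R$. Put

$$a_r=\tfrac14\big(e(r-1)-e(r)\big)\quad(1\le r\le R),\qquad a_0=\sum_{r\ge1}a_r=\tfrac14e(0)\ge\tfrac\mu2.$$

Then $\sum_rra_r=\Lambda_1/4$ and $\sum_rr^2a_r=\Lambda_2/4$. Let $x,y\in\ell^2(\mathbb Z)$ and $h=0$.

For Theorem 4.2, define

$$\phi=\tfrac\mu2(\|x\|^2-\|y\|^2),\qquad\phi_0=-a_0\sum_kx_ky_k,\qquad\phi_r=a_r\sum_kx_ky_{k+r}\quad(r\ge1).$$

For Theorem 5.2, both $x$ and $y$ are minimized, and we define

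$$\phi=\tfrac\mu2(\|x\|^2+\|y\|^2),\qquad\phi_r=\tfrac{a_r}2\sum_k(x_k-y_{k+r})^2\quad(r\ge0).$$

Every node holds $\phi$ plus a common linear term, chosen below. Node $i_r$ also holds $m\phi_r$. Let $w^r$ equal $1/m$ on $B(o,r)$ and zero elsewhere. For $r<R$,

$$\operatorname{Lip}(F-F_{w^r})\le\mu+2\sum_{s>r}a_s=\mu+\tfrac12e(r)\le e(r).$$

**The solution.** We seek solutions $x_k=\alpha\exp(-\rho k)$, $y_k=\beta\exp(-\rho k)$ of the stationarity equations without the linear term.

In the saddle case, put $P(\rho)=\sum_{r\ge1}a_r(\exp(\rho r)-1)$. The equations are $\mu\beta=P(\rho)\alpha$ and $\mu\alpha=-P(-\rho)\beta$. They have a nonzero solution when $-P(\rho)P(-\rho)=\mu^2$. The left side vanishes at $\rho=0$, and Cauchy–Schwarz gives

$$-P(\rho)P(-\rho)\ge\Big(\sum_r2a_r\sinh\frac{\rho r}2\Big)^2\ge\Big(\frac{\rho\Lambda_1}4\Big)^2.$$

So there is a root with $0<\rho\le4\mu/\Lambda_1$.

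In the minimization case, the corresponding condition is

$$(\mu+2a_0)^2=\sum_{r,s\ge0}a_ra_s\cosh(\rho(r-s)).$$

The right side equals $4a_0^2$ at $\rho=0$ and is at least $4a_0^2+a_0\rho^2\Lambda_2/4$. Since $\mu\le2a_0$, there is a root with $0<\rho\le5\sqrt{\mu/\Lambda_2}$.

In both cases $\rho R\le4$, because $e(r)\ge2\mu$ for $r<R$. Let $z^\star$ equal this exponential sequence for $k\ge0$ and vanish for $k<0$. Choose the linear term so that $F(z^\star)=0$. This term is supported on $|k|\le R$.

**Propagation.** The linear part of $F_i$ acts separately on the pairs $(x_k,y_{k+d(o,i)})$. Hence $F_i$ and its resolvents preserve the subspace

$$\mathcal M_{i,t}=\{z:\ x_k=0\text{ for }k>R+t,\quad y_k=0\text{ for }k>R+t+d(o,i)\}.$$

For adjacent nodes $i,i'$ we have $\mathcal M_{i',t}\subseteq\mathcal M_{i,t+1}$. After $t$ successful rounds of the erasure compressor, all vectors at node $i$ therefore lie in $\mathcal M_{i,t}$. Consequently,

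$$\|z^i-z^\star\|^2\ge\exp\big(-2\rho(t+2R+1)\big)\|z^\star\|^2.$$

After $n$ rounds, $Et=n/(1+\delta)$. Jensen's inequality and $\rho R\le4$ prove both theorems. ∎

## Appendix G: Proof of Theorem 6.1

Notation in this appendix is independent of Section 2. We use the erasure compressor and measure time in successful rounds. By Markov's inequality, an algorithm using at most $(1+\delta)t/4$ rounds sees fewer than $t$ successful rounds with probability at least $3/4$.

**The diameter term.** Let every node hold $\frac\mu2(x^2-y^2)$. At one end of a diameter, add $\pm m\mu x/2$ with a random sign. This instance has every kernel. Before time $D$, the node at the other end knows nothing about the sign, so its mean squared error is at least $1/4$. Thus $(1+\delta)D/4$ rounds are necessary.

It remains to prove the second term when it exceeds the first. By rescaling $\Sigma$, it suffices to construct instances with kernel $C\Sigma$. Write $\Lambda=\Lambda(\mathcal G,\Sigma)>0$.

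The instance will be a chain of blocks. To leave a block, a node must predict the network average of a Gaussian field attached to that block.

### G.1 The instance

Let $b$ be an even integer of order $\ell$, with a sufficiently large absolute constant, and let $p=m+b$. Put

$$c_*=\min\{\Lambda,L_\Sigma\},\qquad J=\lceil\log_2(2Dc_*/\Lambda)\rceil.$$

Since $\Lambda\le DL_\Sigma$, we have $1\le J\le\log_2(4D)$. Let $K$ be the largest multiple of $2^J$ with

$$K\le\frac{c_*}{8\mu(b+1)(J+1)}.\tag{10}$$

If $K=0$, then $\Lambda/\mu\le32D(b+1)(J+1)$ and the diameter term suffices. So assume $K>0$.

For $1\le k\le K$, let $j(k)$ be the largest $j\le J$ such that $2^{j-1}$ divides $k$. Set $c_k=2^{-j(k)}c_*$ and $c_{K+1}=\mu$. Counting the indices of each level gives

$$\sum_{k\le K}1/c_k=K(J+1)/c_*.\tag{11}$$

Independently for each $k\le K$, draw $\xi_k\sim\mathcal N(0,I_p/p)$ and an independent field $(\gamma_{k,i})_{i\le m}\sim\mathcal N(0,\Sigma\otimes I_p/p)$. Define

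$$\hat\xi_k=\xi_k/\|\xi_k\|,\qquad\alpha_{k,i}=c_k\xi_k+\gamma_{k,i}-\frac1m\sum_u\gamma_{k,u}.$$

Block $k\le K$ consists of the layers $(\mathbb R^p)^{\otimes l}$, $l=0,\dots,b$. Block $K+1$ is a single scalar layer. Number all layers consecutively by $s=0,\dots,S$, and call their variables $z_s$. Even layers belong to $x$ and odd layers to $y$.

Embed the $x$-part and the $y$-part of each block into their own copies of $\mathbb R^{d'}$, using independent Haar-distributed isometries. Denote the pair of isometries for block $k$ by $U_k$. The variables of that block are read from an ambient point $z$ as $U_k^\top z$.

Define the bilinear forms

$$A_{k,i}=\sum_{s-1,\,s\text{ in block }k}(-1)^{s+1}\langle z_s,\alpha_{k,i}\otimes z_{s-1}\rangle,$$

$$\Gamma_k=(-1)^{s+1}\sqrt{c_kc_{k+1}}\,\langle\hat\xi_k^{\otimes b},z_{s-1}\rangle\,z_s.$$

In $\Gamma_k$, the index $s$ is the first layer of block $k+1$. We regard $\Gamma_k$ as a form in the two displayed scalars.

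Put $a=10(L_\Sigma+\mu)$ and $\eta=\mu/(32C_1a\sqrt K)$. For a form $A$, write $\widetilde A=\psi_A+a\chi$, as in Lemma B.2. The local functions are

$$f_i=\tfrac\mu2(\|x\|^2-\|y\|^2)-\tfrac12\sqrt{c_1\mu}\,z_0+\sum_{k\le K}\big(\widetilde A_{k,i}+\widetilde\Gamma_k\big).$$

Let $\mathcal E$ be the event that, for every $k$,

$$\tfrac12\le\|\xi_k\|\le2\qquad\text{and}\qquad\Big\|\sum_iw_i\gamma_{k,i}\Big\|\le3\|w\|_\Sigma\ \text{ for all }w\in\mathbb R^m.$$

Since $p\ge m$, the standard bounds on norms of Gaussian vectors and matrices give $\Pr(\mathcal E^c)\le CK\exp(-p/C)$.

On $\mathcal E$, we have $\|\alpha_{k,i}\|\le5L_\Sigma$, so every form has norm at most $a$. For fixed $i$, the forms $A_{k,i}$ act on mutually orthogonal subspaces, and so do the forms $\Gamma_k$. Lemma B.2 therefore gives assertion 1 of the theorem.

If $\mathbf 1^\top w=0$, all common terms cancel in $\sum_iw_if_i$, and $\|\sum_iw_iA_{k,i}\|\le6\|w\|_\Sigma$. The instance thus has kernel $36C_1^2\Sigma$.

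### G.2 The solution reaches the last block

**Lemma G.1.** *On $\mathcal E$, the last layer of the solution satisfies $z_S^\star\ge3/16$.*

*Proof.* First omit the flattening and the constraints. For the $l$th layer of block $k$, put $\beta_s=\sqrt{c_k}$ if $l$ is even and $\beta_s=\sqrt{c_k}\|\xi_k\|$ if $l$ is odd.

The average of $\alpha_{k,i}$ over $i$ is $c_k\xi_k$. Hence the point $z^\circ$ with layers $z_s^\circ=(u_s/\beta_s)\hat\xi_k^{\otimes l}$ is stationary if

$$u_{s-1}=u_{s+1}+\frac\mu{\beta_s^2}u_s\quad(0\le s\le S),\qquad u_{S+1}=0,\qquad u_{-1}=\frac{\sqrt\mu}2.$$

By (10) and (11), $\sum_{s<S}\mu/\beta_s^2\le1/2$. Since $\beta_S^2=\mu$, we have $u_{S-1}=u_S$. Solving backwards from $u_S>0$ gives $u_S\le u_s\le\exp(1/2)u_S\le2u_S$ for $-1\le s\le S$. Normalizing $u_{-1}$ now gives $z_S^\circ\in[1/4,1/2]$ and $\|z^\circ\|^2\le3(z_S^\circ)^2<1$.

Flattening changes the operator by at most $2C_1a\eta\sqrt K=\mu/16$. As $z^\circ$ is feasible, strong monotonicity gives $\|z^\star-z^\circ\|\le1/16$. ∎

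### G.3 A clock for the spread of information

Put $t_1(v)=0$ for every node $v$, and define recursively

$$\mathcal S_k(v,t)=\{u:t_k(u)+d(u,v)\le t\},\qquad t_{k+1}(v)=\min\{t:\operatorname{kr}(\mathcal S_k(v,t))<c_k\}.$$

These objects are deterministic. Each $t_k$ is $1$-Lipschitz on the graph, because $\mathcal S_k(v',t-1)\subseteq\mathcal S_k(v,t)$ for adjacent $v,v'$. It follows that a nonempty $\mathcal S_k(v,t)$ contains $v$, and that $t_{k+1}\ge t_k$.

**Lemma G.2.** *Every node $v$ satisfies $t_{K+1}(v)\ge t_*:=\Lambda/(64\mu(b+1)(J+1)^2)$.*

*Proof.* For $c>0$, let $\rho_v(c)=\min\{r\ge0:\operatorname{kr}(B(v,r))<c\}$. This function is at most $D$, nonincreasing in $c$, and $1$-Lipschitz in $v$. Moreover,

$$\int_0^{c_*}\rho_v(c)\,dc=\sum_r\min\{\operatorname{kr}(B(v,r)),c_*\}\ge\Lambda.$$

Indeed, if no term is truncated, this follows from the definition of $\Lambda$. If one is truncated, then $c_*<L_\Sigma$, so $c_*=\Lambda$. Since $2^{-J}c_*\le\Lambda/(2D)$, we obtain

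$$\sum_{j=1}^J2^{-j}\rho_v(2^{-j}c_*)\ge\frac\Lambda{2c_*}\qquad\text{for every }v.\tag{12}$$

Set $v_{K+1}=v$ and work backwards. The set $\mathcal S_k(v_{k+1},t_{k+1}(v_{k+1}))$ has kriging error below $c_k$. It therefore contains a node $v_k$ with

$$d_k:=d(v_k,v_{k+1})\ge\rho_{v_{k+1}}(c_k).$$

By the definition of these sets, $t_{K+1}(v)\ge\sum_kd_k$.

Fix $j$, and split $\{1,\dots,K\}$ into consecutive intervals $I$ of length $2^j$. Each contains an index $k'$ with $j(k')=j$. For every $k\in I$,

$$\rho_{v_{k+1}}(2^{-j}c_*)\le d_{k'}+d(v_{k+1},v_{k'+1})\le2\sum_{i\in I}d_i.$$

Multiply by $2^{-j}$, sum over $k$ and $j$, and apply (12). This gives $K\Lambda/(2c_*)\le2J\sum_kd_k$. Finally, $K$ is at least half the right side of (10). ∎

### G.4 No algorithm is faster than the clock

At a time $t<t_*$, say that node $v$ is in *stage $k$* if $t_k(v)\le t<t_{k+1}(v)$. Consider a truncated execution, stopped before time $t_*$. In it, the oracle of a node $v$ in stage $k$ omits $\widetilde\Gamma_{k'}$ for $k'\ge k$ and $\widetilde A_{k',v}$ for $k'>k$.

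Let $\mathcal F_{v,t}$ be the $\sigma$-field generated by:

- the algorithm's randomness and the erasure coins;
- all random objects of blocks $1,\dots,k-1$;
- $U_k$ and the vectors $\alpha_{k,u}$ for $u\in\mathcal S_k(v,t)$.

The truncated oracle is $\mathcal F_{v,t}$-measurable. If $d(v,v')\le1$, then the stage of $v'$ at time $t-1$ is at most $k$, and $\mathcal F_{v',t-1}\subseteq\mathcal F_{v,t}$. By induction, every query or output of $v$ at time $t$ in the truncated execution is $\mathcal F_{v,t}$-measurable. We may assume outputs lie in $\mathcal Z$.

Call such a point $z$ *safe* if

$$\|U_{k'}^\top z\|<\eta\ \text{ for all }k'>k,\qquad|\langle\hat\xi_k^{\otimes b},z_{\rm last}\rangle|<\eta,$$

where $z_{\rm last}$ is the last layer of block $k$. The omitted terms vanish near a safe point. If all queries are safe, the true and truncated executions therefore agree.

For $k'>k$, the isometries $U_{k'}$ are independent of $\mathcal F_{v,t}$. The first condition thus fails with arbitrarily small probability when $d'$ is large.

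For the second condition, write $\mathcal S=\mathcal S_k(v,t)$, so that $\operatorname{kr}(\mathcal S)\ge c_k$. Take any $w$ supported on $\mathcal S$, and let $\sigma=\mathbf 1^\top w$. Then

$$E\Big\|c_k\xi_k-\sum_uw_u\alpha_{k,u}\Big\|^2=(1-\sigma)^2c_k^2+\|w-\sigma\mathbf 1/m\|_\Sigma^2\ge\big((1-\sigma)^2+\sigma^2\big)c_k^2\ge\frac{c_k^2}2.$$

Gaussian conditional expectations are linear, so $\mathcal F_{v,t}$ explains at most half the variance of $\xi_k$.

Let $\xi'$ be a conditionally independent copy of $\xi_k$ given $\mathcal F_{v,t}$. The $p$ coordinate pairs of $(\xi_k,\xi')$ are i.i.d. centered Gaussian pairs with correlation in $[0,1/2]$. By Bernstein's inequality, $|\langle\hat\xi_k,\hat\xi'\rangle|\le3/4$ except with probability $C\exp(-p/C)$.

Put $M=E[\hat\xi_k^{\otimes b}(\hat\xi_k^{\otimes b})^\top\mid\mathcal F_{v,t}]$. Since $\|z_{\rm last}\|\le1$,

$$E\langle\hat\xi_k^{\otimes b},z_{\rm last}\rangle^2\le E\|M\|_F\le\big(E\langle\hat\xi_k,\hat\xi'\rangle^{2b}\big)^{1/2}\le C\exp(-b/C).$$

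The second condition therefore fails with probability at most $C\eta^{-2}\exp(-b/C)$.

There are at most $m(t_*+1)(N+1)$ possible query and output positions. The logarithm of this number is $\mathcal O(\ell)$, as are $\log K$ and $\log(1/\eta)$, uniformly in $b$. Choose the constant in $b$ large enough, and then choose $d'$ large enough. With probability at least $0.9$, the event $\mathcal E$ holds and all these points are safe.

Suppose the algorithm uses at most $(1+\delta)t_*/4$ rounds. With probability at least $0.65$, it also stops before time $t_*$. Its output then satisfies $|z_S|<\eta\le1/16$, and Lemma G.1 shows that its error is at least $1/8$.

Take the instance distribution conditioned on $\mathcal E$. Under it, the mean squared error is at least $0.65/64>10^{-3}$. Since $t_*\ge\Lambda/(C\mu\ell^3)$, the theorem follows. ∎

## Appendix H: Discussion on the Analysis Techniques

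With a single lag equal to one and $G_0=0$, update (3) is the forward-reflected-backward method of Malitsky and Tam [14], and Lemma C.1 adapts their potential. The additional idea is to give every term its own extrapolation lag and its own proximal center. Each potential then telescopes separately, and monotonicity is used only for the full sum.

Lemma D.1 uses the classical energy method for heavy-ball dynamics [16], testing the equation against velocity and displacement. The lagged velocity terms in (4) absorb the prediction errors in the first test. Pipelined summation on a tree is also used in RelaySum [22].

Appendix F follows the chain constructions of [1, 3, 17]. Our chain has links of many lengths, each placed at the corresponding graph distance, which makes the costs of all distances add up. Appendix G uses random rotations and flat regions, as in [23–25]. Its tensor blocks turn a constant prediction error into a negligible chance of advancing. Interleaving the scales $c_k$ prevents an algorithm from gaining by handling different scales in different parts of the network.
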